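# A SHORT CONVERGENCE PROOF FOR A SMOOTHING ALGORITHM FOR MONOTONE CIRCULAR CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short, self-contained proof of the convergence results of Tang and Chen for their smoothing algorithm for the circular cone complementarity problem (CCCP). For a continuously differentiable monotone mapping, we show that the merit function tends to zero, and that the iterates are bounded if the solution set is nonempty and bounded. If the derivative of the mapping is also locally Lipschitz, and their two local assumptions hold at an accumulation point, the convergence is superlinear or quadratic. Both of their smoothing functions are treated at once. One scalar inequality gives the invertibility of the Jacobian, the coercivity and the boundedness of the iterates. An explicit formula for the square root gives the local estimate. Neither the Mountain Pass Theorem nor nonsmooth analysis is used. The proof also closes a gap in the published global convergence argument.

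*Keywords:* circular cone complementarity problem; smoothing algorithm; global convergence; superlinear/quadratic convergence

*MSC 2020:* 90C33, 65K05

## 1. Introduction

Let $n\geqslant2$ and write vectors as $x=(x_1,\bar x)\in\mathbb R\times\mathbb R^{n-1}$. The *second-order cone* and the *circular cone* with half-aperture angle $\theta\in(0,\pi/2)$ are
$$\mathbb K^n=\{x;\ \|\bar x\|\leqslant x_1\},\qquad \mathbb C^n_\theta=\{x;\ \|\bar x\|\leqslant x_1\tan\theta\}.$$
The first is self-dual. The dual of the second is $(\mathbb C^n_\theta)^*=\mathbb C^n_{\pi/2-\theta}$, see [16]. Given a continuously differentiable $F\colon\mathbb R^n\to\mathbb R^n$, the CCCP asks for a pair $(x,y)$ with
$$x\in\mathbb C^n_\theta,\quad y\in(\mathbb C^n_\theta)^*,\quad\langle x,y\rangle=0,\quad y=F(x).\tag{1.1}$$
Throughout the paper $F$ is *monotone*, that is, $\langle F(x)-F(x'),x-x'\rangle\geqslant0$ for all $x,x'$.

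Smoothing algorithms apply Newton's method to a smooth approximation of (1.1). Qi, Sun and Zhou [13] developed a scheme in which the smoothing parameter is one of the unknowns. Fukushima, Luo and Tseng [5] studied smoothing functions over $\mathbb K^n$, and Miao et al. [10] constructed complementarity functions over $\mathbb C^n_\theta$. Tang and Chen [15] proposed two regularized smoothing functions and an algorithm for (1.1). Their convergence results ([15], Theorems 5.1, 6.1, 6.2 and 7.1) are the following.

(a) The algorithm is well defined, its merit function tends to zero, and every accumulation point yields a solution of (1.1).

(b) If the solution set is nonempty and bounded, then the iterates are bounded.

(c) Suppose that $F'$ is locally Lipschitz, and that a local error bound and a bound with exponent $t\in[0,1)$ on the inverse Jacobian hold at an accumulation point (Assumptions 7.1 and 7.2 below). Then the whole sequence converges with order $2-t$.

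The proof in [15] imports several substantial results. Invertibility of the Jacobian comes from a Jordan-algebraic lemma of Yoshise, and coercivity from the work of Huang and Ni [7] and of Chi et al. Boundedness is obtained from the Mountain Pass Theorem, following Facchinei and Kanzow [3]. The local analysis rests on the strong semismoothness theorems of Chen, Sun and Sun [2] and of Sun and Sun [14]. For related algorithms, Hayashi [6] works with weakly univalent equations. The approaches of [3] and [6] also cover $P_0$-type mappings, which we do not consider.

In this paper we prove (a)–(c) without any of these results and with no additional hypothesis. We use only calculus and the spectral decomposition with respect to $\mathbb K^n$. The simplification has three sources.

- Both smoothing functions are built from one map $S$, the square root of a sum of squares. Lagrange's identity writes $S$ in terms of a smooth map and a single Euclidean norm, which makes the local estimate a Taylor expansion.
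- The map $S$ preserves norms and its derivative has norm at most one. Hence one inequality, Lemma 3.2, gives invertibility and coercivity. It also shows that an unbounded sequence of approximate solutions of a solvable problem produces a ray of solutions.
- If the merit function does not tend to zero, the step sizes are summable, so the smoothing parameter stays away from zero. This replaces a step of [15] that is not justified for the algorithm as printed (Remark 6.1).

Several ingredients are known. Formula (2.2) and operator inequalities like (2.5) go back to [5], as does Lemma 3.1. Lipschitz continuity of the Fischer–Burmeister function is proved in [14] and [8], and Lemma 2.3 is the part of strong semismoothness [2], [14] that we need. Asymptotic directions are a standard tool for monotone problems [4], and we combine them with Minty's argument [11]. Summing a line search inequality with summable errors is familiar from Li and Fukushima [9]. The link between step sizes and the smoothing parameter is familiar from path-following methods such as [1]. Section 7 is the usual Newton argument [12], as adapted in [15].

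Section 2 studies $S$. Sections 3 and 4 treat the smoothing functions and the reformulation of (1.1), and Section 5 states the algorithm. Statements (a) and (b) are proved in Sections 5 and 6, and (c) in Section 7. Section 8 concludes. All vector norms are Euclidean unless defined otherwise, and matrix norms are operator norms.

## 2. Preliminaries

The *Jordan product* is $u\circ v=(\langle u,v\rangle,\ u_1\bar v+v_1\bar u)$. Its identity is $e=(1,0,\dots,0)$, and $u^2:=u\circ u$. The linear map $y\mapsto w\circ y$ is symmetric. It is invertible for $w\in\operatorname{int}\mathbb K^n$, because $\langle y,w\circ y\rangle\geqslant(w_1-\|\bar w\|)\|y\|^2$.

Every $u$ has a *spectral decomposition*
$$u=\lambda_1f_1+\lambda_2f_2,\qquad \lambda_i=u_1+(-1)^i\|\bar u\|,\qquad f_i=\tfrac12(1,(-1)^i\omega)\in\mathbb K^n,$$
where $\omega$ is a unit vector with $\bar u=\|\bar u\|\omega$. Then $u^2=\lambda_1^2f_1+\lambda_2^2f_2\in\mathbb K^n$. If $u\in\mathbb K^n$, then $\sqrt u:=\sqrt{\lambda_1}f_1+\sqrt{\lambda_2}f_2$ is the unique element of $\mathbb K^n$ with square $u$. In particular, for every $u$,
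$$\sqrt{u^2}=|\lambda_1|f_1+|\lambda_2|f_2.\tag{2.1}$$
For $q\in\mathbb K^n$, the definition shows that $w=\sqrt q$ satisfies
$$2w_1^2=q_1+\sqrt{q_1^2-\|\bar q\|^2},\qquad 2w_1\bar w=\bar q.\tag{2.2}$$

For $c=(c_1,c_2,c_3)\in\mathbb R^{3n}$, with $c_j=(s_j,\bar c_j)\in\mathbb R\times\mathbb R^{n-1}$ and $s=(s_1,s_2,s_3)$, define
$$S(c):=\sqrt{c_1^2+c_2^2+c_3^2},\qquad \Omega:=\{c;\ c_1^2+c_2^2+c_3^2\in\operatorname{int}\mathbb K^n\}.$$
We also use the polynomial map
$$g(c):=\Big(\|s\|^2-\sum_j\|\bar c_j\|^2,\ \ 2(s_i\bar c_j-s_j\bar c_i)_{i<j}\Big)$$
and the map
$$\Phi(c,r):=\Big(\sigma,\ \frac1\sigma\sum_js_j\bar c_j\Big),\qquad\sigma:=\sqrt{\frac{\|c\|^2+r}{2}},$$
which is smooth where $\|c\|^2+r>0$.

**Lemma 2.1.** *We have $\Omega=\{c;\ g(c)\neq0\}$, $\|S(c)\|=\|c\|$, and*
$$S(c)=\Phi(c,\|g(c)\|)\quad\text{for }c\neq0.\tag{2.3}$$
*Hence $S$ is continuous and positively homogeneous on $\mathbb R^{3n}$, and smooth on $\Omega$.*

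*Proof.* Let $q=\sum_jc_j^2=(\|c\|^2,\,2\sum_js_j\bar c_j)\in\mathbb K^n$. Lagrange's identity
$$\|s\|^2\sum_j\|\bar c_j\|^2-\Big\|\sum_js_j\bar c_j\Big\|^2=\sum_{i<j}\|s_i\bar c_j-s_j\bar c_i\|^2$$
gives $q_1^2-\|\bar q\|^2=\|g(c)\|^2$. This describes $\Omega$, and (2.2) becomes (2.3). The first component of $S(c)^2=q$ reads $\|S(c)\|^2=\|c\|^2$, which also gives continuity at $0$. $\square$

**Lemma 2.2.** *For every $c\in\Omega$ we have $\|S'(c)\|\leqslant1$.*

*Proof.* Let $w=S(c)\in\operatorname{int}\mathbb K^n$. Fix $y\in\mathbb R^n$ and let $P$ be the orthogonal projector of $\mathbb R^{n-1}$ onto $\bar y^\perp$. Expanding both sides shows that for every $u$,
$$\|u\circ y\|^2=\langle u^2,y^2\rangle-\|\bar y\|^2\|P\bar u\|^2.\tag{2.4}$$
By (2.3), $2w_1^2=\|c\|^2+\|g(c)\|\geqslant2\|s\|^2$ and $\bar w=\sum_j(s_j/w_1)\bar c_j$. The Cauchy–Schwarz inequality therefore gives $\|P\bar w\|^2\leqslant\sum_j\|P\bar c_j\|^2$. Since $w^2=\sum_jc_j^2$, (2.4) yields
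$$\sum_j\|c_j\circ y\|^2\leqslant\|w\circ y\|^2\quad\text{for all }y.\tag{2.5}$$

Now let $v=S'(c)d$ with $d=(d_1,d_2,d_3)$. Differentiating $S(c)^2=\sum_jc_j^2$ gives $w\circ v=\sum_jc_j\circ d_j$. Choose $y$ with $w\circ y=v$. By (2.5),
$$\|v\|^2=\langle y,w\circ v\rangle=\sum_j\langle c_j\circ y,d_j\rangle\leqslant\|w\circ y\|\,\|d\|=\|v\|\,\|d\|.\qquad\square$$

**Lemma 2.3.** *Fix $c^*\in\mathbb R^{3n}$. As $c\to c^*$ with $c\in\Omega$,*
$$S(c)-S(c^*)-S'(c)(c-c^*)=O(\|c-c^*\|^2).$$

*Proof.* If $c^*\in\Omega$, this is Taylor's formula. If $c^*=0$, the left-hand side vanishes by Euler's identity for homogeneous maps.

In the remaining case $g(c^*)=0$ and $\Phi$ is smooth near $(c^*,0)$. Put $d=c-c^*$ and $r=\|g(c)\|>0$. Then $r=O(\|d\|)$ and $g'(c)d=g(c)+O(\|d\|^2)$. So the derivative of $\|g\|$ at $c$ along $d$ is $\langle g(c)/r,\,g'(c)d\rangle=r+O(\|d\|^2)$. By (2.3), the chain rule and Taylor's formula for $\Phi$,
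$$S'(c)d=\Phi'(c,r)(d,r)+O(\|d\|^2)=\Phi(c,r)-\Phi(c^*,0)+O(\|d\|^2).$$
The last difference equals $S(c)-S(c^*)$. $\square$

## 3. Smoothing functions for the CCCP

Let $A=\operatorname{diag}(\tan\theta,1,\dots,1)$. Then
$$x\in\mathbb C^n_\theta\Leftrightarrow Ax\in\mathbb K^n,\qquad y\in(\mathbb C^n_\theta)^*\Leftrightarrow A^{-1}y\in\mathbb K^n.\tag{3.1}$$
With $(\mu,x,y)$ we associate
$$a=Ax+\mu A^{-1}y,\qquad b=\mu Ax+A^{-1}y.\tag{3.2}$$
In terms of the norm $N(x,y):=(\|Ax\|^2+\|A^{-1}y\|^2)^{1/2}$,
$$\langle a,b\rangle=\mu N(x,y)^2+(1+\mu^2)\langle x,y\rangle.\tag{3.3}$$
The two smoothing functions of [15] are
$$\varphi_1(\mu,x,y)=a+b-\sqrt{(a-b)^2+2\mu^2e},\qquad \varphi_2(\mu,x,y)=a+b-\sqrt{a^2+b^2+2\mu^2e}.$$
From now on $\varphi$ denotes either of them. Thus
$$\varphi(\mu,x,y)=a+b-S(J(\mu,a,b)),\tag{3.4}$$
where $J$ is the linear map $J(\mu,a,b)=(\sqrt2\mu e,\,a-b,\,0)$ for $\varphi_1$ and $J(\mu,a,b)=(\sqrt2\mu e,\,a,\,b)$ for $\varphi_2$. If $\mu>0$, then $J(\mu,a,b)\in\Omega$. So $\varphi$ is continuous everywhere and smooth for $\mu>0$.

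**Lemma 3.1.** *If $\varphi(0,x,y)=0$, then $x\in\mathbb C^n_\theta$, $y\in(\mathbb C^n_\theta)^*$ and $\langle x,y\rangle=0$.*

*Proof.* Here $a=Ax$, $b=A^{-1}y$ and $a+b=S(J(0,a,b))\in\mathbb K^n$. Squaring gives $a\circ b=0$ for both functions. Hence $\langle x,y\rangle=\langle a,b\rangle=0$, and $a+b=\sqrt{u^2}$ with $u=a-b$. By (2.1), both $2a=\sqrt{u^2}+u$ and $2b=\sqrt{u^2}-u$ lie in $\mathbb K^n$. Now apply (3.1). $\square$

The next inequality will be applied both to $\varphi$ and to its derivative.

**Lemma 3.2.** *Let $\nu\in\mathbb R$ and $a,b,w\in\mathbb R^n$ satisfy $\|w\|\leqslant\|J(\nu,a,b)\|$. Then*
$$\langle a,b\rangle\leqslant\|a+b-w\|\,\|a+b\|+\nu^2.$$

*Proof.* With $\kappa=4$ for $\varphi_1$ and $\kappa=2$ for $\varphi_2$,
$$\|a+b\|^2-2\|a+b-w\|\,\|a+b\|\leqslant\|w\|^2\leqslant\|J(\nu,a,b)\|^2=\|a+b\|^2-\kappa\langle a,b\rangle+2\nu^2.$$
Rearrange and use $\kappa\geqslant2$. $\square$

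## 4. Smooth reformulation of the CCCP

For $z=(\mu,x,y)$ let
$$H(z):=\big(\mu,\ F(x)-y,\ \varphi(\mu,x,y)\big).$$
This map is continuous, and continuously differentiable for $\mu>0$. By Lemma 3.1, $H(z)=0$ implies that $(x,y)$ solves (1.1).

Let $\mu\geqslant0$, $h=\|H(z)\|$ and $N=N(x,y)$. Then $\mu\leqslant h$, $\|\varphi(z)\|\leqslant h$ and $\|a+b\|\leqslant\sqrt2(1+h)N$. Since $S$ preserves norms, Lemma 3.2 applies to $w=S(J(\mu,a,b))$. Together with (3.3) it gives
$$\mu N^2+(1+\mu^2)\langle x,y\rangle\leqslant\sqrt2\,h(1+h)N+h^2.\tag{4.1}$$

**Theorem 4.1.** *If $F$ is monotone, then $H'(z)$ is invertible whenever $\mu>0$.*

*Proof.* Let $H'(z)(\Delta\mu,\Delta x,\Delta y)=0$. Then $\Delta\mu=0$ and $\Delta y=F'(x)\Delta x$, so $\langle\Delta x,\Delta y\rangle\geqslant0$ by monotonicity. Define $\Delta a,\Delta b$ from $(\mu,\Delta x,\Delta y)$ by (3.2). By (3.4), the last block of equations is
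$$\Delta a+\Delta b=S'(J(\mu,a,b))\,J(0,\Delta a,\Delta b).$$
By Lemma 2.2, we may apply Lemma 3.2 with $\nu=0$ and $w=\Delta a+\Delta b$. It gives $\langle\Delta a,\Delta b\rangle\leqslant0$. Then (3.3) forces $N(\Delta x,\Delta y)=0$. $\square$

**Theorem 4.2.** *If $F$ is monotone, then $\{z;\ \mu\geqslant\varepsilon,\ \|H(z)\|\leqslant M\}$ is compact for all $\varepsilon,M>0$.*

*Proof.* The set is closed. On it $\mu\leqslant M$, and monotonicity gives
$$\langle x,y\rangle\geqslant\langle x,F(0)\rangle-\langle x,F(x)-y\rangle\geqslant-(\|F(0)\|+M)\|x\|.$$
So (4.1) yields $\varepsilon N^2\leqslant C(N+1)$ with $C$ independent of $z$, and $N$ is bounded. $\square$

**Theorem 4.3.** *Suppose that $F$ is monotone and that the solution set of* (1.1) *is nonempty and bounded. Then every sequence $z^k=(\mu_k,x^k,y^k)$ with $\mu_k\geqslant0$ and $H(z^k)\to0$ is bounded.*

*Proof.* Suppose not. Since $\mu_k\to0$, we may pass to a subsequence with $N_k:=N(x^k,y^k)\to\infty$ and $(x^k,y^k)/N_k\to(u,v)\neq0$. Divide $\varphi(z^k)$ by $N_k$ in (3.4). Continuity and homogeneity of $S$ give $\varphi(0,u,v)=0$. By Lemma 3.1,
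$$u\in\mathbb C^n_\theta,\qquad v\in(\mathbb C^n_\theta)^*,\qquad\langle u,v\rangle=0.$$

By (4.1), $\limsup_k\langle x^k,y^k\rangle/N_k\leqslant0$. Since $F(x^k)-y^k\to0$, for each fixed $\zeta\in\mathbb R^n$ we have
$$0\leqslant\langle x^k-\zeta,F(x^k)-F(\zeta)\rangle=\langle x^k,y^k\rangle-\langle x^k,F(\zeta)\rangle-\langle\zeta,y^k\rangle+o(N_k).$$
Dividing by $N_k$ and passing to the limit, we get
$$\langle u,F(\zeta)\rangle+\langle\zeta,v\rangle\leqslant0\quad\text{for all }\zeta\in\mathbb R^n.\tag{4.2}$$

Let $(x^*,y^*)$ solve (1.1). For $\zeta=x^*$ both terms in (4.2) are nonnegative, so $\langle u,y^*\rangle=\langle x^*,v\rangle=0$. Thus, for each $\tau\geqslant0$, the vectors $x_\tau=x^*+\tau u\in\mathbb C^n_\theta$ and $y_\tau=y^*+\tau v\in(\mathbb C^n_\theta)^*$ are orthogonal. Moreover, for all $\zeta$,
$$\langle\zeta-x_\tau,F(\zeta)-y_\tau\rangle=\langle\zeta-x^*,F(\zeta)-F(x^*)\rangle-\tau\big(\langle u,F(\zeta)\rangle+\langle\zeta,v\rangle\big)\geqslant0.$$
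Take $\zeta=x_\tau+\varepsilon d$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Then $\langle d,F(x_\tau)-y_\tau\rangle\geqslant0$ for every $d$, so $y_\tau=F(x_\tau)$. The solution set therefore contains the ray $\{(x_\tau,y_\tau);\ \tau\geqslant0\}$, a contradiction. $\square$

**Theorem 4.4.** *Suppose that $F'$ is locally Lipschitz and $H(z^*)=0$. As $z\to z^*$ with $\mu>0$,*
$$H(z)-H'(z)(z-z^*)=O(\|z-z^*\|^2),\qquad H(z)=O(\|z-z^*\|).$$

*Proof.* Every map $G$ with a locally Lipschitz derivative satisfies
$$G(z)-G(z^*)-G'(z)(z-z^*)=O(\|z-z^*\|^2).\tag{4.3}$$
This covers $\mu$, $F(x)-y$, $a+b$ and the polynomial map $c(z):=J(\mu,a,b)$. For the remaining term $G(z)=S(c(z))$, Lemmas 2.2 and 2.3 give
$$\begin{aligned}G'(z)(z-z^*)&=S'(c(z))\big(c(z)-c(z^*)\big)+O(\|z-z^*\|^2)\\&=G(z)-G(z^*)+O(\|z-z^*\|^2).\end{aligned}$$
So (4.3) holds for $H$, which is the first estimate. The second follows because, by Lemma 2.2, $H'(z)$ is bounded for $z$ near $z^*$ with $\mu>0$. $\square$

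## 5. A smoothing algorithm

We write $z^k=(\mu_k,x^k,y^k)$, $h_k=\|H(z^k)\|$ and $p=(1,0,\dots,0)\in\mathbb R^{1+2n}$.

**Algorithm 5.1.** Fix $\delta,\beta,\gamma\in(0,1)$, $\xi\in(0,1-\gamma)$, $\Lambda_0>0$ and a point $z^0$ with $\mu_0>0$. Let $\Lambda_k=(1-\beta)^k\Lambda_0$. For $k=0,1,\dots$ perform the following steps.

*Step 1.* Stop if $h_k=0$. Otherwise take any $\varrho_k$ with
$$0<\varrho_k\leqslant\gamma\min\{1,h_k^2\}.\tag{5.1}$$

*Step 2.* Find $\Delta z^k$ from
$$H'(z^k)\Delta z^k=-H(z^k)+\varrho_kp.\tag{5.2}$$

*Step 3.* Let $\alpha_k$ be the first $\alpha$ among $1,\delta,\delta^2,\dots$ for which
$$\|H(z^k+\alpha\Delta z^k)\|\leqslant\min\{(1-\xi\alpha)(h_k+\Lambda_k),\ h_k+\beta\Lambda_k\},\tag{5.3}$$
and put $z^{k+1}=z^k+\alpha_k\Delta z^k$.

The algorithm of [15] is the special case in which $\gamma\leqslant\mu_0$ and
$$\varrho_0=\gamma\min\{1,h_0^2\},\qquad\varrho_{k+1}=\gamma\min\{1,h_{k+1}^2,\varrho_k\}.\tag{5.4}$$
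We shall use twice that (5.3) holds whenever
$$\|H(z^k+\alpha\Delta z^k)\|\leqslant(1-\xi\alpha)h_k.\tag{5.5}$$

**Theorem 5.1.** *If $F$ is monotone, then Algorithm* 5.1 *is well defined and produces an infinite sequence with $\mu_k>0$.*

*Proof.* Suppose $\mu_k>0$. Then $h_k\geqslant\mu_k>0$, and (5.2) has a unique solution by Theorem 4.1. As $\alpha\downarrow0$, the two sides of (5.3) tend to $h_k$ and $h_k+\beta\Lambda_k$, so Step 3 terminates. The first row of (5.2) gives
$$\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\varrho_k>0,\tag{5.6}$$
and the claim follows by induction. $\square$

## 6. Global convergence analysis

**Theorem 6.1.** *If $F$ is monotone, then the iterates of Algorithm* 5.1 *satisfy $\|H(z^k)\|\to0$.*

*Proof.* By (5.3), $h_{k+1}\leqslant h_k-\xi\alpha_kh_k+\Lambda_k$. Equivalently,
$$h_{k+1}+\Lambda_{k+1}/\beta\leqslant h_k+\Lambda_k/\beta-\xi\alpha_kh_k.$$
Since $\Lambda_k\to0$, it follows that $h_k$ converges to some $h^*\geqslant0$ and that $\sum_k\alpha_kh_k<\infty$.

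Assume $h^*>0$. Then $\sum_k\alpha_k<\infty$. Choose $m$ with $\sum_{j\geqslant m}\alpha_j\leqslant\frac12$. By (5.6),
$$\mu_k\geqslant\mu_m\prod_{j=m}^{k-1}(1-\alpha_j)\geqslant\frac{\mu_m}2\quad\text{for }k\geqslant m.$$
By Theorem 4.2, the iterates lie in a compact subset of $\{\mu>0\}$. Hence $H'$ is uniformly continuous near them, and $\{\Delta z^k\}$ is bounded by Theorem 4.1 and (5.2).

Put $\tau_k=\alpha_k/\delta$, so that $\tau_k\to0$. For large $k$, the step size $\tau_k$ was tried and rejected in Step 3. On the other hand, (5.2) gives
$$H(z^k+\tau_k\Delta z^k)=(1-\tau_k)H(z^k)+\tau_k\varrho_kp+o(\tau_k).$$
By (5.1), $\varrho_k\leqslant\gamma h_k$. Using also $\xi<1-\gamma$ and $h_k\to h^*>0$, we obtain for large $k$
$$\|H(z^k+\tau_k\Delta z^k)\|\leqslant(1-(1-\gamma)\tau_k)h_k+o(\tau_k)\leqslant(1-\xi\tau_k)h_k.$$
By (5.5), $\tau_k$ would have been accepted. This contradiction shows that $h^*=0$. $\square$

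**Remark 6.1.** The proof of Theorem 6.1 in [15] needs the implication $\varrho_k\to0\Rightarrow h_k\to0$, which Lemma 5.1 there deduces from the definition of $\varrho_k$. However, (5.4) gives $\varrho_{k+1}\leqslant\gamma\varrho_k$, so $\varrho_k\to0$ whatever the $h_k$ are. The definition alone therefore does not yield the implication. It would do so for the rule $\varrho_{k+1}=\min\{\gamma,\gamma h_{k+1}^2,\varrho_k\}$. Our proof needs no positive lower bound on $\{\varrho_k\}$ and covers both rules.

**Theorem 6.2.** *Suppose that $F$ is monotone. Every accumulation point $z^*=(\mu^*,x^*,y^*)$ of the iterates satisfies $H(z^*)=0$, so $(x^*,y^*)$ solves* (1.1). *If the solution set of* (1.1) *is nonempty and bounded, then $\{z^k\}$ is bounded.*

*Proof.* The first assertion follows from Theorem 6.1, the continuity of $H$ and Lemma 3.1. The second follows from Theorems 6.1 and 4.3. $\square$

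## 7. Local superlinear/quadratic convergence

Let $z^*$ be an accumulation point of $\{z^k\}$. We use the two assumptions of [15], the first of which is needed only for $\mu>0$.

**Assumption 7.1.** There is $\eta>0$ such that $\|z-z^*\|\leqslant\eta\|H(z)\|$ for all $z$ near $z^*$ with $\mu>0$.

**Assumption 7.2.** There are $C>0$ and $t\in[0,1)$ such that $\|H'(z)^{-1}\|\leqslant C\|H(z)\|^{-t}$ for all $z$ near $z^*$ with $\mu>0$.

**Theorem 7.1.** *Suppose that $F$ is monotone, that $F'$ is locally Lipschitz, and that Assumptions* 7.1 *and* 7.2 *hold at an accumulation point $z^*$ of the iterates. Then $z^k\to z^*$, and*
$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^{2-t}),\qquad\|H(z^{k+1})\|=O(\|H(z^k)\|^{2-t}).$$

*Proof.* By Theorem 6.2, $H(z^*)=0$. Put $d_k=\|z^k-z^*\|$ and consider indices for which $d_k$ is small. The constants implied below do not depend on $k$. Assumption 7.1 and Theorem 4.4 give $d_k=O(h_k)$ and $h_k=O(d_k)$.

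Let $\hat z^k=z^k+\Delta z^k$. By (5.2),
$$\hat z^k-z^*=H'(z^k)^{-1}\big[H'(z^k)(z^k-z^*)-H(z^k)+\varrho_kp\big].$$
The bracket is $O(h_k^2)$ by Theorem 4.4 and (5.1). So Assumption 7.2 gives
$$\|\hat z^k-z^*\|=O(h_k^{2-t})=O(d_k^{2-t}).\tag{7.1}$$
The first component of $\hat z^k$ is $\varrho_k>0$. Thus Theorem 4.4 applies to $\hat z^k$ and gives
$$\|H(\hat z^k)\|=O(h_k^{2-t}).\tag{7.2}$$

Since $t<1$, there is $\varepsilon>0$ such that $d_k\leqslant\varepsilon$ implies both $\|H(\hat z^k)\|\leqslant(1-\xi)h_k$ and $\|\hat z^k-z^*\|\leqslant d_k/2$. For such $k$, (5.5) shows that $z^{k+1}=\hat z^k$, and so $d_{k+1}\leqslant d_k/2$. Some index satisfies $d_k\leqslant\varepsilon$, because $z^*$ is an accumulation point. By induction all later indices do too, and $z^k\to z^*$. The rates are (7.1) and (7.2). $\square$

## 8. Conclusions

We have proved the convergence results of [15] for the monotone CCCP, for both smoothing functions and under the original hypotheses. The global theory rests on Lemma 3.2 and on the summability of the step sizes when the merit function does not tend to zero. The local theory rests on formula (2.3). The results hold for every choice of $\varrho_k$ satisfying (5.1), including the rule printed in [15].
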